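# Smoothness of Any Prescribed Order and Combined Optimality Conditions for Bilevel Programs with Polynomial Noise, without Lower Level Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs with $C^\infty$ data in which the follower chooses from an arbitrary compact set, subject to inequalities that depend on the leader's decision. Random polynomials of degree at most $d$ in the follower's variable, with a smooth compactly supported joint density, are added to the follower's objective and constraints. We prove that the leader's expected cost has locally Lipschitz derivatives of order $r-1$ whenever $d\ge 2r-1$. No convexity, constraint qualification, or genericity is assumed. The follower may have integer variables and a discontinuous value function. If the follower's feasible set is fixed and only the objective is perturbed, then $d\ge r$ suffices, and this is best possible. For $d\ge3$ we represent the gradient of the expected cost by MPEC and value function terms with measures as multipliers. This gives necessary optimality conditions for the averaged problem without partial calmness.

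**Key words.** bilevel programming, necessary optimality conditions, random perturbations, value function, partial calmness, Kergin interpolation

**AMS subject classifications.** 90C46, 90C26, 90C15

## 1. Introduction.

Our starting point is the bilevel program

$$
\text{BLPP}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le0,
$$

in which $S(x)$ is the set of global solutions of

$$
P_x:\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad y\in Y.
$$

Throughout, $F,f:R^n\times R^m\to R$, $g:R^n\times R^m\to R^p$, and $G:R^n\times R^m\to R^q$ are smooth, meaning $C^\infty$, and $Y\subset R^m$ is nonempty and compact. Nothing else is required of $Y$, so it may encode integrality or any closed constraints that do not involve $x$. The cases $p=0$ and $q=0$ are included.

Smooth data do not make BLPP a smooth problem. The follower jumps between distant solutions, as in the example of Mirrlees [13], and components of the feasible set appear and disappear. In fact, smooth bilevel programs are essentially as general as lower semicontinuous minimization problems [4]. We show that a finite dimensional uncertainty about the follower removes these singularities from the leader's expected cost, up to any prescribed order.

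We write $\Pi_d$ for the polynomials of degree at most $d$ on $R^m$, with the monomial coefficients as coordinates. A function is $C^{k,1}$ if it is $C^k$ and its $k$th derivatives are locally Lipschitz. We put $\nabla^2_{xy}f:=\nabla_x(\nabla_yf)\in R^{m\times n}$, and $B$ denotes a closed ball containing $Y$.

One result from approximation theory is needed. For $v_0,\dots,v_k\in R^m$, let $\int_{[v_0,\dots,v_k]}u$ be the integral of $u(v_0+\sum_l s_l(v_l-v_0))$ over $\{s\in R^k:s\ge0,\ \sum_ls_l\le1\}$. For $k=0$ it is $u(v_0)$.

**Proposition 1.1** (Kergin interpolation [10, 12]). *Let $u$ be smooth on $R^m$, and let the nodes $v_1,\dots,v_k\in R^m$ be arbitrary, possibly repeated. Then*

$$
Pu(y):=\sum_{l=0}^{k-1}\int_{[v_1,\dots,v_{l+1}]}D^lu\,[y-v_1,\dots,y-v_l]
$$

*belongs to $\Pi_{k-1}$, its coefficients are smooth in the nodes, and*

$$
u(y)-Pu(y)=\int_{[v_1,\dots,v_k,y]}D^ku\,[y-v_1,\dots,y-v_k].\tag{1.1}
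$$

*In particular, $Pu=u$ at the nodes.*

### 1.1. The combined approach.

The MPEC approach replaces $P_x$ by its Karush–Kuhn–Tucker (KKT) conditions. The value function approach [15] replaces it by the constraint that $f$ not exceed its optimal value. Ye and Zhu [16] showed that each approach can miss the solution of a nonconvex problem, and they imposed both constraints at once. For a lower level with no active constraints and with $q=0$, the $x$-component of their optimality condition is

$$
0=\nabla_xF(\bar x,\bar y)+\nabla^2_{xy}f(\bar x,\bar y)^\top\beta+\sum_i\mu_i\,[\nabla_xf(\bar x,\bar y)-\nabla_xf(\bar x,y^i)],\tag{1.2}
$$

where $\mu_i\ge0$ and $y^i\in S(\bar x)$. The multiplier $\beta$ accounts for small movements of the follower, and the $\mu_i$ account for jumps. Active constraints contribute further terms involving $g$.

This condition requires a calmness assumption, together with the existence of lower level multipliers. Partial calmness of the combined program is generic when $n=1$ [9]. However, lower level regularity at every $x$ cannot in general be restored by a small perturbation of the data [7].

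### 1.2. Random perturbations.

Suppose that the leader does not know the follower exactly. Let $d\ge1$, and let $\Theta$ be the space of *types* $\theta=(\theta_0,\dots,\theta_p)\in\Pi_d^{p+1}$ with $\theta_0(0)=0$. A follower of type $\theta$ solves

$$
P_{x,\theta}:\qquad \min_y\ f(x,y)+\theta_0(y)\quad\text{s.t.}\quad g_i(x,y)+\theta_i(y)\le0\ \ (1\le i\le p),\quad y\in Y.
$$

Let $V(x,\theta)$ be the optimal value, and let $\Theta(x)$ be the closed set of types for which $P_{x,\theta}$ is feasible. Write $a\in R^m$ for the linear coefficients of $\theta_0$. On $\Theta(x)$ the function $V$ is concave in $a$, and every solution is a supergradient. Hence the solution $y(x,\theta)=\nabla_aV(x,\theta)$ is unique for almost every $\theta\in\Theta(x)$.

Fix a probability density $\rho\in C_c^\infty(\Theta)$, whose support may be arbitrarily small. Define

$$
\Phi_F(x):=\int_{\Theta(x)}F(x,y(x,\theta))\,\rho(\theta)\,d\theta .
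$$

Infeasible followers cost nothing here. Charging a fixed cost for them adds a multiple of $1-\Phi_1$, to which our results also apply. The averaged bilevel program is

$$
\text{ABLPP}\qquad \min_x\ \Phi_F(x)\quad\text{s.t.}\quad \Phi_{G_k}(x)\le0\quad(1\le k\le q).
$$

Our main result, Theorem 3.2, states that

$$
\Phi_F\in C^{r-1,1}\qquad\text{if } d\ge2r-1,\quad\text{or if } p=0\text{ and }d\ge r.
$$

It holds for all data as above and at every $x$. Thus cubic noise gives a locally Lipschitz gradient, and quintic noise gives a locally Lipschitz Hessian. The dimension of the noise depends only on $m$, $p$, and $r$. The condition $d\ge r$ cannot be weakened. For $p\ge1$ and $r\ge2$ we do not determine the least sufficient degree, which lies between $r$ and $2r-1$.

For $d\ge3$, Theorem 4.1 shows that $\nabla\Phi_F$ has the combined form (1.2), with measures as multipliers and with one further measure for each constraint. These results concern ABLPP. We do not claim bounds that remain uniform as the noise vanishes.

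The closest earlier results known to us are the following.

- Burtscheidt, Claus, and Dempe [5] prove Lipschitz continuity, and give conditions for differentiability, for linear bilevel programs with a random right-hand side.
- Suggala and Netrapalli [14] show that a random linear term makes a nonconvex minimizer over a fixed set Lipschitz stable in the mean. This is essentially the case $p=0$, $r=1$.
- Berthet et al. [3] obtain smoothness when the parameter and the noise enter through the same linear coefficients.
- Jiang et al. [8] smooth a nonconvex bilevel problem by convolution in $x$. In ABLPP the leader's decision is not perturbed.
- Jump terms of the kind found in Theorem 4.1 appear in optimal taxation with heterogeneous agents [2].

Our proof combines two known ingredients. One is the sign rule for the mixed differences of the event that a set is empty, which is familiar from the theory of capacities [6]. The other is Kergin interpolation, which has also been used to control colliding points in moment estimates for Gaussian fields [1].

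Section 2 presents an example and relates ABLPP to BLPP. Section 3 proves the smoothness theorem, and section 4 derives the optimality conditions. Section 5 shows that the degree must grow with $r$ and illustrates the multipliers.

## 2. An example.

*Example 2.1.* Let $F=f=y$, $g(x,y)=(y^2+x)(2-y)$, and $Y=[-1,3]$. For $|x|<1$,

$$
S(x)=\begin{cases}\{-\sqrt{-x}\}&\text{if }x\le0,\\ \{2\}&\text{if }x>0.\end{cases}
$$

At $x=0$ the solution is an isolated feasible point with no KKT multiplier, and the value function jumps. A $C^1$-small perturbation of $f$ leaves $S$ unchanged, so noise in the objective alone does not help.

Now perturb the constraint as well. The leader acts through the polynomial $x(2-y)$, so a change in $x$ is a translation of $\theta_1$. The translation can be transferred to $\rho$, and $\Phi_F$ is smooth.

This argument breaks down for $g=(y^2+xe^y)(2-y)$. It also breaks down for Mirrlees' problem, where $x$ multiplies $e^{-(y+1)^2}$. In both cases the leader moves the follower's data in a direction that the noise does not contain.

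The remedy is to translate only approximately. After $Y$ is replaced by a finite set, a derivative of order $j$ becomes a sum over $j$-tuples of points. On each tuple we interpolate the leader's perturbation by polynomials, and the polynomial parts pass to $\rho$. The remainder vanishes to second order when two points collide. Away from collisions the terms of the sum have a fixed sign, which allows the remainder to be bounded as well.

Small noise approximates the unperturbed leader's cost pointwise, again without a constraint qualification.

**Proposition 2.1.** *Suppose that $P_x$ is feasible. Let $\Phi_F^\varepsilon$ be defined by a density supported in the set of types with $\|\theta\|\le\varepsilon$ and $\theta_i\le0$ on $Y$ for $1\le i\le p$. Then*

$$
\min_{y\in S(x)}F(x,y)\le\liminf_{\varepsilon\downarrow0}\Phi_F^\varepsilon(x)\le\limsup_{\varepsilon\downarrow0}\Phi_F^\varepsilon(x)\le\max_{y\in S(x)}F(x,y).
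$$

*Proof.* Let $\theta^k\to0$ be such types, and let solutions $y^k$ of $P_{x,\theta^k}$ converge to $y$. Then $y$ is feasible for $P_x$. Every feasible point of $P_x$ is feasible for each $P_{x,\theta^k}$, so $y\in S(x)$. By compactness, the responses approach $S(x)$ uniformly over the support as $\varepsilon\downarrow0$. ∎

## 3. Smoothness of the expected cost.

We first establish the interpolation estimate.

**Definition 3.1.** *A kernel of order $j$ is a smooth function $E(x,y_1,\dots,y_j)$ on $R^n\times(R^m)^j$. It is $d$-reducible if it is a finite sum of terms $y_l^\gamma E_1$, where $|\gamma|\le d$ and $E_1$ is a kernel that does not depend on $y_l$. The index $l$ may vary from term to term.*

Let $\operatorname{Sym}E$ and $\operatorname{Alt}E$ be the average and the signed average of $E$ over the permutations of $y_1,\dots,y_j$. Put

$$
K_j:=\prod_{k<l}|y_l-y_k|^2,\qquad K_j^*:=\sum\Big(\det\big(y_k^{\gamma_l}\big)_{l,k=1}^j\Big)^2 .
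$$

The last sum runs over all choices of multi-indices with $\gamma_1=0$ and $|\gamma_l|\le j-1$. Both polynomials are nonnegative and vanish whenever two of the points coincide.

**Lemma 3.1.** *Let $j\ge2$, let $X\subset R^n$ be compact, and let $E$ be a kernel of order $j$. Then $K_j$ and $K_j^*$ are $(j-1)$-reducible, and the following hold for some constant $C$.*

(i) *$E=E'+E''$, where $E'$ is $(2j-3)$-reducible and $|E''|\le CK_j$ on $X\times B^j$.*

(ii) *$E=E'+E''$, where $E'$ is $(j-2)$-reducible and $|\operatorname{Sym}E''|\le CK_j^*$ on $X\times B^j$.*

*Proof.* The polynomial $K_j$ is homogeneous of degree $j(j-1)$. Each of its monomials therefore has degree at most $j-1$ in one of the $j$ points. For a term $\Delta^2$ of $K_j^*$, expand one factor $\Delta$ along its row of ones. The $l$th cofactor does not involve $y_l$, and the other factor has degree at most $j-1$ in $y_l$. This proves the first assertion.

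Let $e=2$ in case (i) and $e=1$ in case (ii). Introduce independent parameters $v_1,\dots,v_{j-1}\in R^m$. For $2\le l\le j$, let $P_l$ be Kergin interpolation in the variable $y_l$ at the nodes $v_1,\dots,v_{l-1}$, each listed $e$ times. These operators act on different variables, so they commute, and

$$
E=\sum_{l=2}^jP_l\prod_{2\le k<l}(I-P_k)E+\prod_{l=2}^j(I-P_l)E .
$$

Now substitute $v_k=y_k$. Call the resulting sum $E'$ and the last term $E''$.

Before the substitution, the $l$th summand is a polynomial in $y_l$ of degree at most $e(l-1)-1$. It involves only the nodes $v_1,\dots,v_{l-1}$, so it is still such a polynomial after the substitution. Hence $E'$ is $(e(j-1)-1)$-reducible.

Applying (1.1) in each variable shows that $E''$ is a finite sum of terms $E_1\pi$. Here $E_1$ is a kernel, and $\pi$ is a product containing $e$ coordinates of $y_l-y_k$ for every pair $k<l$. For $e=2$ this proves (i).

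Let $e=1$. Then $\pi=\prod_{l=2}^j\pi_l(y_l)$, where $\pi_l(u)$ is a product of one coordinate of $u-y_k$ for each $k<l$. We claim that $\pi$ is a sum of polynomial multiples of $j\times j$ determinants $\Delta=\det(y_k^{\gamma_l})$.

To see this, let $\Delta_0$ be such a determinant in $y_1,\dots,y_{l-1}$. Since $\pi_l$ vanishes at these points, $\Delta_0\,\pi_l(y_l)$ is the $l\times l$ determinant with the monomial rows of $\Delta_0$ and the last row $(\pi_l(y_1),\dots,\pi_l(y_l))$. Expand $\pi_l(u)$ in monomials of $u$ and use linearity in the last row. The claim follows by induction, starting from $\Delta_0=1$.

Since $\operatorname{Sym}(\Delta E_1)=\Delta\operatorname{Alt}E_1$, the kernel $\operatorname{Sym}E''$ is a finite sum of products of two alternating kernels. It remains to show that every alternating kernel $H$ satisfies $|H|^2\le CK_j^*$ on $X\times B^j$.

Interpolate $H$ in each of its $j$ variables at the same nodes $v_1,\dots,v_j$. The result is an alternating polynomial of degree at most $j-1$ in each point. It is therefore a linear combination of determinants $\det(y_k^{\gamma_l})$ with $|\gamma_l|\le j-1$, and the coefficients are smooth in $(x,v)$. Setting $v=y$ recovers $H$.

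If one of these determinants has no row of ones, adjoin such a row and duplicate the first column. The enlarged determinant is zero. Expanding it along the duplicated column expresses the original determinant through those occurring in $K_j^*$, with coefficients $\pm y_1^{\gamma_l}$. All coefficients are bounded on $X\times B^j$, which gives the required estimate. ∎

The next theorem concerns the probability that a system of inequalities has a solution.

**Theorem 3.1.** *Let $h_0,\dots,h_p$ be smooth on $R^n\times R^m$, let $\psi\in C_c^\infty(\Pi_d^{p+1})$, and let $s\ge2$. Suppose that $d\ge2s-3$, or that $p=0$ and $d\ge s-1$. Then*

$$
A(x):=\int\psi(\zeta)\,\mathbf 1\{\exists\,y\in Y:\ h_i(x,y)+\zeta_i(y)\le0\ \text{ for }0\le i\le p\}\,d\zeta
$$

*is $C^{s-1,1}$. On bounded sets, its derivatives and their Lipschitz constants admit bounds that are the same for all compact $Y\subseteq B$.*

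*Proof. Step 1: approximation.* Take increasing finite sets $Y_N\subseteq Y$ with dense union. Take smooth nonincreasing functions $\omega_N$ equal to $1$ on $(-\infty,-1/N]$ and to $0$ on $[0,\infty)$. For an array $z=(z_{i,y})$, with $0\le i\le p$ and $y\in Y_N$, define

$$
Q(z):=\prod_{y\in Y_N}\Big(1-\prod_{i=0}^p\omega_N(z_{i,y})\Big).
$$

Denote the partial derivative of $Q$ with respect to $z_{i_1,y_1},\dots,z_{i_j,y_j}$ by $Q_{i_1y_1,\dots,i_jy_j}$. Each factor of $Q$ takes values in $[0,1]$ and is nondecreasing in its own variables. Therefore

$$
Q_{i_1y_1,\dots,i_jy_j}\ge0\qquad\text{whenever }y_1,\dots,y_j\text{ are distinct.}\tag{3.1}
$$

From now on, $Q$ and its derivatives are evaluated at $z_{i,y}=h_i(x,y)+\zeta_i(y)$. Put

$$
A_N(x):=\int\psi\,(1-Q)\,d\zeta,\qquad \tau(x,\zeta):=\min_{y\in Y}\max_i\,\big(h_i(x,y)+\zeta_i(y)\big).
$$

If $\tau<0$, then $Q=0$ for all large $N$. If $\tau\ge0$, then $Q=1$. Adding the same constant to every $\zeta_i$ adds that constant to $\tau$, so $\{\zeta:\tau=0\}$ has measure zero. Hence $A_N\to A$ pointwise.

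*Step 2: integration by parts.* For a kernel $E$ of order $j$ and any $\varphi\in C_c^\infty(\Pi_d^{p+1})$, define

$$
T_{i_1\dots i_j}(\varphi,E)(x):=\sum_{y_1,\dots,y_j\in Y_N}E(x,y_1,\dots,y_j)\int\varphi\,Q_{i_1y_1,\dots,i_jy_j}\,d\zeta .
$$

Let $\zeta_{i,\gamma}$ be the coefficient of $y^\gamma$ in $\zeta_i$. On functions of $z$, the derivative $\partial/\partial\zeta_{i,\gamma}$ acts as $\sum_yy^\gamma\,\partial/\partial z_{i,y}$. Thus, if $|\gamma|\le d$ and $E_1$ does not depend on $y_l$,

$$
T_{i_1\dots i_j}(\varphi,\,y_l^\gamma E_1)=-\,T_{i_1\dots\widehat{i_l}\dots i_j}\Big(\frac{\partial\varphi}{\partial\zeta_{i_l,\gamma}},\,E_1\Big),\tag{3.2}
$$

where the hat marks an omitted index.

*Step 3: uniform bounds.* Fix a compact set $X\subset R^n$. We claim that for $0\le j\le s$, and for every $\varphi$, $E$, and $i_1,\dots,i_j$,

$$
\sup_N\ \sup_{x\in X}\ |T_{i_1\dots i_j}(\varphi,E)(x)|<\infty,\tag{3.3}
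$$

with a bound that does not depend on $Y\subseteq B$.

For $j=0$ this follows from $0\le Q\le1$. Suppose that it holds for $j-1$. By (3.2), it then holds for all $d$-reducible kernels of order $j$. Choose $\varphi_1\in C_c^\infty$ with $\varphi_1\ge|\varphi|$.

If $j=1$, then (3.1) gives $|T_i(\varphi,E)|\le C\,T_i(\varphi_1,1)$, and the constant kernel is reducible.

If $j\ge2$ and $d\ge2s-3$, write $E=E'+E''$ as in Lemma 3.1(i). Both $E'$ and $K_j$ are $d$-reducible. Both $E''$ and $K_j$ vanish on tuples with a repeated point, and (3.1) applies to all other tuples. Consequently,

$$
|T_{i_1\dots i_j}(\varphi,E'')|\le C\,T_{i_1\dots i_j}(\varphi_1,K_j),
$$

and the right-hand side is bounded.

If $j\ge2$, $p=0$, and $d\ge s-1$, all indices $i_l$ are zero. Then $T_{0\dots0}(\varphi,E'')=T_{0\dots0}(\varphi,\operatorname{Sym}E'')$, and the same argument applies with Lemma 3.1(ii) and $K_j^*$. This proves (3.3).

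*Step 4: conclusion.* By the chain rule, a derivative of $A_N$ of order between $1$ and $s$ is a finite sum of terms

$$
-T_{i_1\dots i_j}\Big(\psi,\ \prod_{l=1}^j\partial_x^{\alpha_l}h_{i_l}(x,y_l)\Big),\qquad j\le s.
$$

The list of terms does not depend on $N$. By (3.3), the derivatives of $A_N$ through order $s$ are locally bounded, uniformly in $N$ and $Y$. The Arzelà–Ascoli theorem now gives $A\in C^{s-1,1}$, with the stated bounds, and

$$
A_N\to A\quad\text{in }C^{s-1}\text{ on compact sets.}\tag{3.4}
$$

∎

To pass to the bilevel program, we treat the follower's objective as one more inequality. Let $V^\sigma(x,\theta)$ be the optimal value of $P_{x,\theta}$ with $f$ replaced by $f+\sigma F$. For $\sigma>0$ put

$$
\Psi_\sigma(x):=\int_{\Theta(x)}\frac{V^\sigma(x,\theta)-V(x,\theta)}{\sigma}\,\rho(\theta)\,d\theta .
$$

The quotient is the minimum of $F+\sigma^{-1}(f+\theta_0-V)$ over the follower's feasible set. Thus $\Psi_\sigma$ is the averaged form of the value function penalty of [15].

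**Theorem 3.2.** *Let $r\ge1$. Suppose that $d\ge2r-1$, or that $p=0$ and $d\ge r$. Then $\Phi_F$ is $C^{r-1,1}$ on $R^n$, with local bounds that are the same for all compact $Y\subseteq B$. Moreover, $\Psi_\sigma-\Phi_F=O(\sigma)$ in the $C^{r-1}$ norm on compact sets as $\sigma\downarrow0$.*

*Proof.* Let $U\subset R^n$ be a bounded open set. Let $M$ bound $|f(x,y)+\theta_0(y)|$ for $x\in U$, $y\in B$, and $\theta\in\operatorname{supp}\rho$. We consider only $\sigma$ with $|\sigma F|\le1$ on $U\times B$. Choose $\chi\in C_c^\infty(R)$ with $\chi\ge0$ and $\chi=1$ on $[-M-2,M+2]$.

Identify $\Pi_d^{p+1}$ with $R\times\Theta$ by $\zeta=(t+\theta_0,\theta_1,\dots,\theta_p)$. Apply Theorem 3.1 with parameter $(x,\sigma)$, with $s=r+1$, and with

$$
h_0=f+\sigma F,\qquad h_i=g_i\quad(i\ge1),\qquad \psi(\zeta)=\chi(t)\rho(\theta).
$$

The resulting function $A(x,\sigma)$ is $C^{r,1}$. Its system of inequalities is solvable exactly when $\theta\in\Theta(x)$ and $t\le-V^\sigma(x,\theta)$. Since $|V^\sigma|\le M+1$, integration in $t$ gives

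$$
A(x,\sigma)=\int_{\Theta(x)}\big(c-V^\sigma(x,\theta)\big)\,\rho(\theta)\,d\theta,\qquad c:=\int_{-\infty}^0\chi .\tag{3.5}
$$

The function $\sigma\mapsto V^\sigma$ is Lipschitz, uniformly in $\theta$. By Danskin's theorem, its derivative at $0$ is $F(x,y(x,\theta))$ whenever the solution is unique. Dominated convergence therefore yields

$$
\Phi_F(x)=-\partial_\sigma A(x,0),\qquad \Psi_\sigma(x)=-\int_0^1\partial_\sigma A(x,u\sigma)\,du\qquad(x\in U).\tag{3.6}
$$

Both assertions follow, because $\partial_\sigma A$ is $C^{r-1,1}$ in $(x,\sigma)$. ∎

*Remark 3.1.* For a single follower, $O(\sigma)$ estimates for this penalty are known under error bound conditions on the lower level [11]. Theorem 3.2 gives this rate for the averaged problem, derivatives included, without any such condition.

## 4. Combined necessary optimality conditions.

Fix $\bar x$, and evaluate all data at $x=\bar x$. Write $f^\theta=f+\theta_0$ and $g_i^\theta=g_i+\theta_i$.

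**Definition 4.1.** *The set $\widehat S(\theta)$ consists of the feasible points $y$ of $P_{\bar x,\theta}$ such that $f^\theta(y)\le f^\theta(y'')$ for every $y''\in Y$ with $g_i^\theta(y'')<0$ for all $1\le i\le p$.*

This set contains the solution set. The two coincide when every feasible point is a limit of strictly feasible points, and in particular when $p=0$. If $d\ge2$, every $y\in\widehat S(\theta)$ becomes a solution after $\delta|\cdot-y|^2$ is added to each constraint, for any $\delta>0$. So $\widehat S$ consists of solutions for arbitrarily close types.

For the Taylor remainder of $F$ we write

$$
H_F(y,y'):=2\int_0^1(1-s)\,\nabla^2_{yy}F(\bar x,y+s(y'-y))\,ds .
$$

**Theorem 4.1.** *Suppose that $d\ge3$, or that $p=0$ and $d\ge2$. There exist the following finite measures, none of which depends on $F$:*

- *positive semidefinite $m\times m$ matrix measures $\Lambda_0,\dots,\Lambda_p$ in the variables $(\theta,y,y')$;*
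- *signed measures $\kappa_i$ and $R^m$-valued measures $\nu_i$ in the variables $(\theta,y)$, for $1\le i\le p$.*

*They have the following properties.*

(i) *$\Lambda_0$ is concentrated on $\{y,y'\in\widehat S(\theta),\ f^\theta(y)=f^\theta(y')\}$. Its $\theta$-marginal is $-\rho\,\nabla_a^2V$ in the sense of distributions, where $V$ is replaced by $0$ outside $\Theta(\bar x)$.*

(ii) *For $i\ge1$, the measures $\kappa_i$, $\nu_i$, and $\Lambda_i$ are concentrated on $\{y\in\widehat S(\theta),\ g_i^\theta(y)=0\}$. For $\Lambda_i$ one also has $y'\in\widehat S(\theta)$ and $f^\theta(y)\le f^\theta(y')$ almost everywhere.*

(iii) *For every smooth $F$,*

$$
\begin{aligned}
\nabla\Phi_F(\bar x)={}&\int_{\Theta(\bar x)}\nabla_xF(\bar x,y(\bar x,\theta))\,\rho\,d\theta+\int\nabla^2_{xy}f(\bar x,y)^\top d\beta\\
&+\int[\nabla_xf(\bar x,y)-\nabla_xf(\bar x,y')]\,d\mu+\sum_{i=1}^p\int\nabla_xg_i(\bar x,y)\,d\eta_i,
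\end{aligned}\tag{4.1}
$$

*where*

$$
\begin{aligned}
\beta&:=-\Lambda_0\nabla_yF&&\text{on }\{y=y'\},\\
\mu&:=\frac{2\max\{F(y')-F(y),0\}}{|y'-y|^2}\operatorname{tr}\Lambda_0&&\text{on }\{y\ne y'\},\\
\eta_i&:=F\kappa_i+\langle\nabla_yF,\nu_i\rangle+\big(\text{the }(\theta,y)\text{-marginal of }\operatorname{tr}(H_F\Lambda_i)\big).
\end{aligned}\tag{4.2}
$$

*The measure $\mu$ is nonnegative, and $\int|y'-y|\,d\mu<\infty$.*

*Proof.* We use the notation of the proofs of Theorems 3.1 and 3.2, with $\bar x\in U$ and $r=2$. All quantities are evaluated at $(x,\sigma)=(\bar x,0)$, where neither $Q$ nor $\psi$ depends on $F$.

We have $-\partial_\sigma A_N=T_0(\psi,F)$. By (3.4) and (3.6), this converges to $\Phi_F$ together with its first $x$-derivatives. Hence, for $\partial=\partial/\partial x_k$,

$$
\partial\Phi_F(\bar x)=\lim_N\Big[T_0(\psi,\partial F)+T_{00}\big(\psi,\partial f(y)F(y')\big)+\sum_{i=1}^pT_{i0}\big(\psi,\partial g_i(y)F(y')\big)\Big].\tag{4.3}
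$$

The first term tends to $\Phi_{\partial F}(\bar x)$, which is the first term of (4.1).

*The measures.* Define

$$
m_i^N:=\sum_yQ_{iy}\,d\zeta\,\delta_y,\qquad
\Lambda_i^N:=\frac12\sum_{y,y'}(y'-y)(y'-y)^\top\,\psi\,Q_{iy,0y'}\,d\zeta\,\delta_{(y,y')} .
$$

By (3.1), the measure $m_i^N$ is nonnegative and $\Lambda_i^N$ is positive semidefinite. By (3.3), their masses on compact sets are bounded in $N$. Pass to a subsequence along which they converge against compactly supported continuous functions, with limits $m_i$ and $\tilde\Lambda_i$.

Let $\Lambda_i$, $\kappa_i$, and $\nu_i$ be obtained by integrating out $t$ from

$$
\tilde\Lambda_i,\qquad -(\partial_t\psi)\,m_i,\qquad (y\,\partial_t\psi-\nabla_a\psi)\,m_i,
$$

respectively.

*Supports.* If $Q_{iy}\ne0$, the product form of $Q$ gives

$$
-1/N<z_{i,y}<0,\qquad \max_kz_{k,y}<0,\qquad \max_kz_{k,y''}>-1/N\quad\text{for all }y''\in Y_N.
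$$

If $Q_{iy,0y'}\ne0$ with $y\neq y'$, the same relations hold, and the first two also hold with $(0,y')$ in place of $(i,y)$.

Pass to the limit, using the density of $\bigcup_NY_N$. On the support of $m_i$ or $\tilde\Lambda_i$, the point $y$ is feasible, $f^\theta(y)\le-t$, and the $i$th inequality is active at $y$. Every strictly feasible $y''\in Y$ satisfies $f^\theta(y'')\ge-t$. On the support of $\tilde\Lambda_i$, the point $y'$ is also feasible, with $f^\theta(y')=-t$. This proves the concentration statements in (i) and (ii).

*The objective term.* If $\theta\in\operatorname{supp}\rho$ and $Q_{0y}\ne0$, then $|t|<M+1$, and so $\partial_t\psi=0$. By (3.2) with $\gamma=0$,

$$
T_{00}(\psi,E)=0\quad\text{if }E\text{ depends on only one of }y,y'.\tag{4.4}
$$

Let $u=\partial f$, and write $\overline\nabla u(y,y'):=\int_0^1\nabla_yu(y+s(y'-y))\,ds$. The symmetry of $T_{00}$ and (4.4) give

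$$
T_{00}\big(\psi,u(y)F(y')\big)=-\tfrac12T_{00}\big(\psi,(u(y')-u(y))(F(y')-F(y))\big)=-\int\overline\nabla u^\top\,d\Lambda_0^N\;\overline\nabla F .
$$

The integrand is continuous, so the limit is $-\int\overline\nabla u^\top d\Lambda_0\,\overline\nabla F$. The part of this integral over $\{y=y'\}$ is $\int\nabla_yu^\top d\beta$.

Two properties of $\Lambda_0^N$ pass to the limit. The measure $\Lambda_0$ is symmetric under the exchange of $y$ and $y'$, and off the diagonal it equals $(y'-y)(y'-y)^\top|y'-y|^{-2}\operatorname{tr}\Lambda_0$. The part of the integral over $\{y\ne y'\}$ is therefore

$$
-\int\frac{(u(y')-u(y))(F(y')-F(y))}{|y'-y|^2}\,d\operatorname{tr}\Lambda_0=\int[u(y)-u(y')]\,d\mu .
$$

Since $F$ is Lipschitz on $B$, we have $\int|y'-y|\,d\mu<\infty$.

*The constraint terms.* Let $i\ge1$ and $u=\partial g_i$. Taylor's formula reads

$$
F(y')=\big[F(y)-\langle\nabla_yF(y),y\rangle\big]+\langle\nabla_yF(y),y'\rangle+\tfrac12(y'-y)^\top H_F(y,y')(y'-y).
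$$

Applying (3.2) to the first two terms, we obtain

$$
T_{i0}\big(\psi,u(y)F(y')\big)=\int u\,\big[-F\,\partial_t\psi+\langle\nabla_yF,\ y\,\partial_t\psi-\nabla_a\psi\rangle\big]\,dm_i^N+\int u\operatorname{tr}(H_F\,d\Lambda_i^N).
$$

This tends to $\int u\,d\eta_i$. Substitution in (4.3) proves (iii).

*The marginal of $\Lambda_0$.* Let $\phi$ be a smooth function of $\theta$. Identity (4.4) also holds with $\phi\psi$ in place of $\psi$. Expand $(y'-y)(y'-y)^\top$ and apply (3.2) twice to the mixed terms. This gives

$$
\int\phi\,d\Lambda_0^N=-\int\nabla_a^2(\phi\psi)\,Q\,d\zeta=\int\nabla_a^2(\phi\psi)\,(1-Q)\,d\zeta .
$$

As in (3.5), the right-hand side tends to $\int_{\Theta(\bar x)}\nabla_a^2(\phi\rho)\,(c-V)\,d\theta$. Membership in $\Theta(\bar x)$ does not depend on $a$, so the term containing $c$ vanishes. This completes the proof of (i). ∎

**Corollary 4.1.** *Suppose that $d\ge3$, or that $p=0$ and $d\ge2$. Let $\bar x$ be a local solution of ABLPP. Then there are $\lambda_0,\dots,\lambda_q\ge0$, not all zero, with the following properties:*

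- *$\lambda_k\Phi_{G_k}(\bar x)=0$ for $1\le k\le q$;*
- *the right-hand side of (4.1) is zero when $F$ is replaced by $\lambda_0F+\sum_k\lambda_kG_k$ in (4.1) and (4.2).*

*One can take $\lambda_0=1$ if $q=0$, or if the upper level constraints $\Phi_{G_k}\le0$ satisfy the Mangasarian–Fromovitz constraint qualification at $\bar x$.*

*Proof.* By Theorem 3.2, ABLPP is a nonlinear program with continuously differentiable data. Apply the Fritz John or the KKT theorem, the linearity of $\Phi_F$ in $F$, and Theorem 4.1. ∎

*Remark 4.1.* (i) Formula (4.1) is the counterpart of (1.2). Consider an open set of types on which the follower has a unique, nondegenerate solution in the interior of the feasible set, with all constraints inactive, and on which $\widehat S$ is a singleton. There $\nabla_a^2V=-(\nabla^2_{yy}f^\theta)^{-1}$, so the density of $\beta$ solves the adjoint equation $\rho\nabla_yF+\nabla^2_{yy}f^\theta\beta=0$ of [16]. The measure $\mu$ lives on pairs of tied responses of which $y$ is the one the leader prefers, just as the optimistic response $\bar y$ is singled out in (1.2).

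(ii) If $d\ge5$, or if $p=0$ and $d\ge3$, then ABLPP has twice continuously differentiable data. The classical second order conditions of nonlinear programming then apply to it as well.

## 5. Illustrative examples.

The first example shows that noise of a fixed degree gives only finitely many derivatives.

*Example 5.1.* Let $n=m=1$, $p=0$, and $Y=\{0,1,\dots,d+1\}$. Let $f(x,y)=x\,\ell(y)$, where $\ell$ is a polynomial equal to $1$ at $d+1$ and to $0$ elsewhere on $Y$. Let $F$ be a polynomial equal to $1$ at $0$ and to $0$ elsewhere on $Y$.

The values $c_l=\theta_0(l)$, $1\le l\le d$, are linear coordinates on $\Theta$. Take them independent, with a common density $\rho_0\in C_c^\infty(R)$ such that $\rho_0(0)>0$. The $(d+1)$st difference of $\theta_0$ vanishes, so

$$
\theta_0(d+1)=\sum_{l=1}^dw_lc_l,\qquad w_l=(-1)^{d-l}\binom{d+1}{l}\ne0 .
$$

Thus $\Phi_F(x)$ is the probability that all $c_l>0$ and $x+\sum_lw_lc_l>0$. In the sense of distributions,

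$$
\Phi_F'(-x)=(k_1*\dots*k_d)(x),\qquad k_l(s):=|w_l|^{-1}\rho_0(s/w_l)\,\mathbf 1\{s/w_l>0\}.
$$

Each $k_l'$ is a nonzero multiple of $\delta_0$ plus a bounded function with compact support. Hence $\Phi_F^{(d+1)}$ is a nonzero multiple of $\delta_0$ plus a bounded function. So $\Phi_F^{(d)}$ jumps at $0$, and $\Phi_F\notin C^d$.

Theorem 3.2 gives $\Phi_F\in C^{d-1,1}$, so it is sharp for $p=0$. Adding constraints that are never active shows that $d\ge r$ is necessary for every $p$.

The second example separates the two ways in which a follower can jump.

*Example 5.2.* Let $m=p=1$ and $Y=\{0,1\}$. Suppose that $y=1$ is feasible for all $x$ near $\bar x$ and all $\theta\in\operatorname{supp}\rho$. Suppose also that $\theta_0(1)$ and $\theta_1(0)$ are independent, with densities $\rho_0$ and $\rho_1$.

Let $\pi_0(x)$ be the probability that the follower prefers $0$ to $1$, and let $\pi_1(x)$ be the probability that $0$ is feasible. With $D(x):=F(x,1)-F(x,0)$, we have $\Phi_F=F(x,1)-D\pi_0\pi_1$. Differentiation gives

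$$
\begin{aligned}
\nabla\Phi_F={}&\pi_0\pi_1\nabla_xF(x,0)+(1-\pi_0\pi_1)\nabla_xF(x,1)\\
&+D\,\pi_1\,\rho_0\big(f(x,0)-f(x,1)\big)\,[\nabla_xf(x,0)-\nabla_xf(x,1)]\\
&+D\,\pi_0\,\rho_1\big(-g(x,0)\big)\,\nabla_xg(x,0).
\end{aligned}
$$

The second line is the value function term of (4.1). It comes from followers who are indifferent between the two points.

The third line is the constraint term. It comes from followers who strictly prefer $0$ and are about to lose it. Their value function is discontinuous, so the Lipschitz value function theory used in [16] does not apply to them. In (4.1) they are accounted for by $\eta_1$.
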